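\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[nospace]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\key}{key}
\DeclareMathOperator{\ans}{ans}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\out}{out}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\be}{\mathbf{e}}
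\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bka}{\boldsymbol{\kappa}}
\newcommand{\rn}[1]{\|#1\|_{\mathcal R}}

\title{The Communication Exponent of Federated Quantile Regression with Non-Convex Penalties is $6/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Federated quantile regression with the minimax concave penalty (MCP) or the smoothly clipped absolute deviation (SCAD) penalty fits sparse, robust models to data held on separate devices. Its objective is non-smooth and non-convex, and the available worst-case guarantees call for at least $\eps^{-2}$ exchanges to reach an $\eps$-stationary point. This paper determines how much communication is needed. For bounded data, we give a deterministic protocol that uses $\eps^{-6/5}$ bits, up to logarithms and a factor polynomial in the dimension. We then prove that the exponent is optimal. For every $\eta>0$ there is a fixed dimension in which every randomized protocol needs $\eps^{-6/5+\eta}$ bits, already with two clients. The lower bound holds for every quantile level and both penalties, and places no restriction on the messages, the number of rounds or the local computation. In particular, reaching accuracy $n^{-1/2}$ on $n$ samples costs about $n^{3/5}$ bits, whereas polylogarithmically many suffice if the penalty is convex or the loss is quadratic.
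\end{abstract}

\section{Introduction}
In sensor networks and other federated systems, data are collected on many devices, and transmission is often the scarcest resource. Quantile regression \cite{koenker} suits such data because it tolerates outliers and heavy tails. The MCP \cite{zhang} and SCAD \cite{fan} penalties add variable selection with less bias than the $l_1$ penalty. The resulting objective is neither smooth nor convex, so algorithms aim for a stationary point.

Mirzaeifard, Ghaderyan and Werner \cite{fspg} proposed the federated smoothing proximal gradient (FSPG) algorithm for this problem. They report a residual of order $k^{-(1-d)/2}$ after $k$ rounds, where $d\in(0,1)$ governs the smoothing. Among general methods for weakly convex problems, sub-gradient descent takes $O(\eps^{-4})$ iterations \cite{davis} and variable smoothing takes $O(\eps^{-3})$ \cite{bohm}, each for its own stationarity measure. The proximal point method solves $O(\eps^{-2})$ convex subproblems, which gives the best worst-case communication bound known to us. A distributed smoothing ADMM has also been studied \cite{liang}. Much less communication suffices for estimation under distributional assumptions \cite{chenliu,tan,chang}, but these results do not cover arbitrary data.

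Existing lower bounds do not say whether $\eps^{-2}$ can be improved. That rate is optimal for black-box smooth optimization \cite{carmon}, even in fixed dimension \cite{zhou,ou}. However, a client knows its whole dataset and may send any summary of it. Bounds on bits are known for global minimization \cite{alistarh}, local search on graphs \cite{bdn}, equilibria of potential games \cite{br}, and sketches of $l_1$ norms \cite{lww}. None of them applies to stationary points of a regression objective, where each client holds a convex function and the only non-convex term is public and separable.

This paper settles the exponent. Let $\mathsf C(\eps)$ be the number of bits needed to find an $\eps$-stationary point with $L\ge2$ clients, $P$ predictors and data entries bounded by $B$. We prove that, for small $\eps$,
\begin{equation}\label{main}
\eps^{-6/5+\eta}\ \le\ \mathsf C(\eps)\ \le\ O\big(LBP^3\,\eps^{-6/5}\log^2(PB/\eps)\big),
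\end{equation}
where the lower bound holds for any $\eta>0$ once $P$ and $B$ exceed constants independent of $\eps$. The contributions are as follows:
\begin{itemize}
\item We introduce the federated summary proximal (FSP) algorithm, which lowers the exponent from $2$ to $6/5$ without statistical assumptions (Theorem~\ref{upper}).
\item We prove that no protocol has a smaller exponent in all dimensions (Theorem~\ref{lower}). Hence no method with short messages converges linearly at a rate uniform over bounded datasets.
\item We show that the hard instances need only $O(\eps^{-2}\log(1/\eps))$ samples, so the bound already applies at the statistical scale $\eps=n^{-1/2}$.
\end{itemize}

Several ingredients come from earlier work. The algorithm combines a global warm start \cite{vavasis}, a gradient-corrected surrogate \cite{dane,jordan} and a trapping argument in the spirit of \cite{bubeck}. The lower bound uses the block sensitivity reduction of \cite{huynh,goos}, auxiliary variables that report private data as in \cite{bdn,br}, and Fourier and Radon representations by ridge functions \cite{barron,ongie}. What is new is the error analysis that balances these tools at $6/5$, and a multiscale instance whose layout attains the same exponent.

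Section~\ref{sec2} gives the preliminaries. Section~\ref{sec3} presents the algorithm and Section~\ref{sec4} proves its convergence. Section~\ref{sec5} proves the lower bound, and Section~\ref{sec6} concludes.

\noindent\textit{\textbf{Mathematical Notations}}: Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or operator norm. We identify $\mathbb C$ with $\R^2$ and write $\mathrm i$ for the imaginary unit. The symbol $\partial f$ is the Fr\'echet subdifferential, and $N_\Omega$ is the normal cone of a convex set $\Omega$. Unless stated otherwise, constants depend only on the quantile level and the penalty, and $C$ may change from line to line.

\section{Preliminaries}\label{sec2}
\subsection{Sparse Quantile Regression Framework}
There are $n$ samples $(\bx_i,y_i)\in\R^P\times\R$ with entries in $[-B,B]$, where $B\ge1$. Client $l$ holds $M_l$ of them, and the numbers $M_l$ are public. Put $\bar\bx_i=(\bx_i,1)$ and $\bw=(\bbeta,w_0)$. For $\tau\in(0,1)$, the objective of \cite{fspg} is
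\begin{equation}
\Phi(\bw)=g(\bw)+\pen(\bbeta),\qquad g(\bw)=\frac1n\sum_{i=1}^n\varphi(y_i-\bar\bx_i^\top\bw),\qquad \varphi(u)=\tfrac12|u|+(\tau-\tfrac12)u .
\end{equation}
Here $\pen(\bbeta)=\sum_j p_{\lambda,\gamma}(|\beta_j|)$ with $\lambda>0$ and $p_{\lambda,\gamma}(0)=0$, and
\[
p_{\lambda,\gamma}'(u)=(\lambda-u/\gamma)_+\quad(\text{MCP},\ \gamma\ge1),\qquad
p_{\lambda,\gamma}'(u)=\min\Big\{\lambda,\frac{(\gamma\lambda-u)_+}{\gamma-1}\Big\}\quad(\text{SCAD},\ \gamma\ge2).
\]
Let $\rho=1/\gamma$ for MCP and $\rho=1/(\gamma-1)$ for SCAD. The penalty is $\rho$-weakly convex, meaning that $\pen+\frac\rho2\|\cdot\|^2$ is convex. Moreover, $p''_{\lambda,\gamma}=-\rho$ on an open interval $J\subset(0,\infty)$. We write $\underline\tau=\min\{\tau,1-\tau\}$.

\subsection{Stationarity and Communication}
We use the usual notion of near-stationarity for weakly convex functions \cite{davis}.

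\begin{definition}
A point $\bw$ is \emph{$\eps$-stationary} if some $\bz$ satisfies $\|\bz-\bw\|\le\eps$ and $\dist(\mathbf 0,\partial\Phi(\bz))\le\eps$.
\end{definition}

In a protocol, the clients exchange bits with a server, using shared randomness and unlimited local computation. On every admissible dataset, the server must output an $\eps$-stationary point with probability at least $2/3$. The quantity $\mathsf C(\eps)$ is the least worst-case total number of bits. The following lemma transfers stationarity between nearby functions.

\begin{lemma}\label{stab}
Let $U$ be $\rho$-weakly convex and let $F$ be continuous on a closed convex set $\Omega$. Suppose that $\bz\in\Omega$, $\dist(\mathbf 0,\partial U(\bz))\le e$, and
\[
(F-U)(\bv)\ge(F-U)(\bz)-e\|\bv-\bz\|-e^2\qquad(\bv\in\Omega).
\]
Then $F$, extended by $+\infty$ outside $\Omega$, has a sub-gradient of norm at most $Ce$ at a point $\bz'$ with $\|\bz'-\bz\|\le Ce$.
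\end{lemma}
\begin{proof}
With $d=\|\bv-\bz\|$, weak convexity gives $F(\bv)+\rho d^2\ge F(\bz)+\frac\rho2d^2-2ed-e^2$. Hence the left side has a minimizer $\bz'\in\Omega$ within $Ce$ of $\bz$. The vector $2\rho(\bz-\bz')$ is a sub-gradient of $F$ there.
\end{proof}

\subsection{Smoothing Approximation}
As in \cite{chen,fspg}, replace $|u|$ by $u^2/(2\mu)+\mu/2$ when $|u|<\mu$. This turns $\varphi$ and $g$ into convex functions $\tilde\varphi$ and $\tilde g$ with $0\le\tilde g-g\le\mu/4$. The derivative $\tilde\varphi'$ takes values in $[\tau-1,\tau]$ and is $(2\mu)^{-1}$-Lipschitz. We fix $\mu=\eps^2$ and work with
\begin{equation}
\Psi=\tilde g+q,\qquad q(\bw)=\pen(\bbeta)+\eps\|\bw\|.
\end{equation}
By Lemma~\ref{stab}, a point where $\Psi$ has a sub-gradient of norm $O(\eps)$ is $O(\eps)$-stationary for $\Phi$.

\section{Federated Summary Proximal Algorithm for Penalized Quantile Regression}\label{sec3}
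Assume that $\eps$ is below a small constant, and set
\[
\delta=\eps^{3/5},\qquad s=\eps^{4/5},\qquad \Lambda=\log(PB/\eps),\qquad \mathcal B=\{\bw:\|\bw\|\le4B/\eps\}.
\]
The algorithm has three components.

\textit{Proximal steps:} Let $\Pi(\bv)=\argmin_\bw\{\Psi(\bw)+\rho\|\bw-\bv\|^2\}$. For $\bz=\Pi(\bv)$,
\begin{equation}\label{prox}
2\rho(\bv-\bz)\in\partial\Psi(\bz),\qquad \Psi(\bz)\le\Psi(\bv)-\rho\|\bz-\bv\|^2 .
\end{equation}
The subproblem is $\rho$-strongly convex. The ellipsoid method \cite{gls} solves it to any accuracy polynomial in $\eps/(PB)$ with $O(P^2\Lambda)$ approximate evaluations of $\tilde g$ and $\nabla\tilde g$. Each evaluation costs $O(LP\Lambda)$ bits.

\textit{A global summary:} For every matrix $\mathbf A$ with $d\ge2$ columns, there is a matrix $\mathbf A'$ of $O(\delta^{-2}d\log d)$ rescaled rows of $\mathbf A$ such that $\big|\|\mathbf A'\bv\|_1-\|\mathbf A\bv\|_1\big|\le\delta\|\mathbf A\bv\|_1$ for all $\bv$ \cite{talagrand,cohen}. Client $l$ applies this to its rows $(\bar\bx_i,y_i)/M_l$. Taking $\bv$ to be a coordinate vector shows that the entries of $\mathbf A'$ are at most $2B$ in magnitude. The client sends $\mathbf A'$ and the mean of its samples. Since $|u|\le\varphi(u)/\underline\tau$, the server obtains a function $\hat g$ with
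\begin{equation}\label{global}
|\hat g-g|\le C\delta g .
\end{equation}

\textit{A local summary:} Let $D(\bw,\bz)=\tilde g(\bw)-\tilde g(\bz)-\langle\nabla\tilde g(\bz),\bw-\bz\rangle$, which is an average of one Bregman divergence per sample. Each client sends a multiset of its samples, specified in Lemma~\ref{local}. Averaging within each multiset, and then with weights $M_l/n$, gives an estimate $\hat D$. The server models $\Psi(\bw)-\Psi(\bz)$ by
\begin{equation}
\hat E_\bz(\bw)=\langle\nabla\tilde g(\bz),\bw-\bz\rangle+\hat D(\bw,\bz)+q(\bw)-q(\bz).
\end{equation}

Algorithm~\ref{alg} combines these components. The constant $C_2$ is fixed in the proof of Theorem~\ref{upper}.

\begin{algorithm}[ht]
\caption{Federated Summary Proximal (FSP) Algorithm}\label{alg}
\textit{Phase 1:} Receive both summaries and choose $\bv\in\argmin_{\mathcal B}(\hat g+q)$\;
\textit{Phase 2:} \While{true}{
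Compute $\bz=\Pi(\bv)$ and collect $\nabla\tilde g(\bz)$\;
Choose $\bw^+\in\argmin_{\|\bw-\bz\|\le s}\hat E_\bz(\bw)$\;
Let $\bv'$ be whichever of $\bz$ and $\bw^+$ has the smaller value of $\Psi$\;
\leIf{$\Psi(\bv')\le\Psi(\bv)-\eps s$}{$\bv\leftarrow\bv'$}{exit the loop}
}
\textit{Phase 3:} From $\bz_0=\bz$, iterate $\bz_{k+1}=\Pi(\bz_k)$ until $\|\bz_{k+1}-\bz_k\|\le C_2\eps$\;
Output $\bz_{k+1}$\;
\end{algorithm}

\section{Convergence Proof}\label{sec4}
We show that Phase 1 leaves a small objective gap, that Phase 2 ends in a ball where little descent is possible, and that Phase 3 stays in this ball.

\begin{lemma}\label{warm}
Phase 1 gives $\Psi(\bv)\le\min\Psi+CB\delta$. All later iterates have norm at most $2B/\eps$.
\end{lemma}
\begin{proof}
Since $(g+q)(\mathbf 0)\le B$, the minimizers of $g+q$ lie in $\mathcal B$. By \eqref{global} and $q\ge0$, we have $(g+q)(\bv)\le(1+C\delta)\min(g+q)$. The first claim follows from $0\le\Psi-g-q\le\eps^2$. Later iterates do not increase $\Psi$, so they satisfy $\eps\|\bw\|\le\Psi(\bw)\le2B$.
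\end{proof}

The next lemma provides the local summary. Its error is partly relative, which avoids any assumption on the density of the residuals.

\begin{lemma}\label{local}
The clients can choose multisets of size $m=O(BP^{3/2}\Lambda s/\eps^2)$ such that
\begin{equation}\label{breg}
|\hat D(\bw,\bz)-D(\bw,\bz)|\le\frac\eps sD(\bw,\bz)+\eps s
\end{equation}
for all $\bw,\bz\in\mathcal B$ with $\|\bw-\bz\|\le s$.
\end{lemma}
\begin{proof}
Weighted averages preserve \eqref{breg}, so consider one client. Draw $m$ of its samples uniformly with replacement, and put $G=B\sqrt{P+1}$. If $\|\bw-\bz\|\le2s$, the divergence of one sample lies in $[0,2Gs]$, so its variance is at most $2GsD$. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$,
\[
|\hat D-D|\le\sqrt{\frac{4GsD\iota}{m}}+\frac{2Gs\iota}{m}\le\frac\eps sD+\frac{3Gs^2\iota}{\eps m}.
\]
The last term is at most $\eps s/2$ when $m\ge6Gs\iota/\eps^2$. On such pairs, $D$ and $\hat D$ are $O(G^2/\mu)$-Lipschitz. A net of $\exp(O(P\Lambda))$ pairs therefore approximates both to within $\eps s/8$. A union bound with $\iota=O(P\Lambda)$ shows that a suitable multiset exists.
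\end{proof}

With this accuracy, a failed step certifies that the whole ball offers little descent.

\begin{lemma}\label{trap}
When Phase 2 ends, $\Psi(\bw)\ge\Psi(\bz)-C_1\eps s$ for all $\|\bw-\bz\|\le s$.
\end{lemma}
\begin{proof}
Write $E(\bw)=\Psi(\bw)-\Psi(\bz)$. The exit test and \eqref{prox} give $E(\bw^+)>-\eps s$ and $\rho\|\bz-\bv\|^2<\eps s\le s^2$. Thus $\nabla\tilde g(\bz)+\partial q(\bz)$ contains a vector of norm at most $Cs$. Weak convexity of $q$ yields $E(\bw)\ge D(\bw,\bz)-Cs^2$ on the ball. Since $\hat E_\bz-E=\hat D-D$, Lemma~\ref{local} gives
\[
|\hat E_\bz-E|\le(\eps/s)E+C\eps s .
\]
Using $\hat E_\bz(\bw)\ge\hat E_\bz(\bw^+)$, we obtain
\[
(1+\eps/s)E(\bw)\ge(1-\eps/s)E(\bw^+)-2C\eps s\ge-(1+2C)\eps s .\qedhere
\]
\end{proof}

We can now count the communication.

\begin{theorem}[Upper Bound]\label{upper}
Algorithm~\ref{alg} returns an $O(\eps)$-stationary point using $O(LBP^3\eps^{-6/5}\Lambda^2)$ bits. Rescaling $\eps$ gives the upper bound in \eqref{main} by a deterministic protocol.
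\end{theorem}
\begin{proof}
By Lemma~\ref{warm}, Phase 2 makes $O(B\delta/(\eps s))=O(B\eps^{-6/5})$ passes.

For Phase 3, take $C_2=2C_1/\rho$ and put $d_k=\|\bz_{k+1}-\bz_k\|$. We claim that $\sum_{i\le k}d_i\le s/2$ whenever $d_0,\dots,d_k>C_2\eps$. By induction, $\|\bz_k-\bz\|\le s/2$. Suppose that $d_k>s/2$, and let $\bw$ lie on the segment $[\bz_k,\bz_{k+1}]$ at distance $s/2$ from $\bz_k$. Convexity of the proximal objective gives $\Psi(\bw)\le\Psi(\bz_k)-\rho s^2/4$, which contradicts Lemma~\ref{trap} for small $\eps$. Hence $\|\bz_{k+1}-\bz\|\le s$. Now \eqref{prox} and Lemma~\ref{trap} give
\[
\rho C_2\eps\sum_{i\le k}d_i\le\rho\sum_{i\le k}d_i^2\le C_1\eps s,
\]
which proves the claim. Phase 3 thus stops after $O(s/\eps)$ steps. Its output is $O(\eps)$-stationary by \eqref{prox} and Lemma~\ref{stab}.

Each proximal step costs $O(LP^3\Lambda^2)$ bits. Since $\delta^{-2}=s/\eps^2=\eps^{-6/5}$, the summaries also fit within the stated bound if each real number is sent with $O(\Lambda)$ bits. This precision suffices. The maps $\Psi$, $\nabla\tilde g$, $\hat g$, $\hat D$ and $\Pi$ are Lipschitz on $\mathcal B$ in the transmitted quantities, with constants polynomial in $PB/\eps$. Every computed point and compared value can therefore be made accurate to $\eps^4$. The estimates above absorb these errors, even when they are summed over Phase 3.
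\end{proof}

\begin{remark}
Theorem~\ref{upper} concerns communication. The server's two non-convex minimizations can be done by grid search, in time polynomial in $1/\eps$ for fixed $P$ but exponential in $P$.
\end{remark}

\section{Lower Bound Proof}\label{sec5}
We start from a hard discrete problem and encode its answer in all stationary points of a smooth function. We then split this function between two players and realize each part by bounded regression data. The symbols $\delta$, $s$, $q$ and $m$ are reassigned in this section.

Fix an integer $h\ge1$, put $H=3h$, and let $K$ be a large integer. Multiplicative constants may now depend on $h$. The notation $K^{O(1)}$ means at most $K^c$ for all large $K$, where $c$ is an \emph{absolute} constant, independent of $h$. The goal is a lower bound of order $K^{3h}$ at accuracy $K^{-5h/2-O(1)}$.

\subsection{A Hierarchy of Keys}
Let $\mathcal L=\{1,\dots,K-1\}^H$ and $\theta\in\{0,1\}^{\mathcal L}$. An \emph{address} of level $\ell\in\{0,\dots,H\}$ is a tuple $\bj=(j_\ell,\dots,j_H)$ with digits in $\{0,\dots,K-1\}$. Its key is
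\[
\key_\ell(\bj)=\sum_{\alpha}\theta_\alpha\,(1,\alpha_1,\dots,\alpha_\ell)\in\Z_K^{\ell+1}.
\]
The sum runs over $\alpha\in\mathcal L$ with $\alpha_\ell\le j_\ell$ and $\alpha_k=j_k$ for all $k>\ell$, with the convention $\alpha_0=0$. For $\ell\ge1$ and $j\ge1$,
\begin{equation}\label{rec}
\key_\ell(0,\bc)=\mathbf 0,\qquad \key_\ell(j,\bc)-\key_\ell(j-1,\bc)=(\bka,j\kappa_0),
\end{equation}
where $\bka=\key_{\ell-1}(K-1,j,\bc)$ and $\kappa_0$ is its first coordinate. Define $\ans(\theta)=\key_H(K-1)$.

An \emph{item} is a triple $v=(\ell,\bj,\bka)$ with $\bka\in\Z_K^{\ell+1}$, so each level has $K^{H+2}$ items. Let $S(\theta)$ be the set of items with $\bka=\key_\ell(\bj)$. Alice and Bob hold strings $\ba$ and $\bb$ over $\Z_4$, indexed by items. These strings \emph{encode} the set $\{v:a_v+b_v\in\{2,3\}\}$. This encoding and the reduction below follow G\"o\"os and Pitassi \cite{goos}.

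\begin{lemma}\label{disj}
Suppose that, for every $\theta$, a protocol outputs $\ans(\theta)$ with probability at least $0.6$ on a uniformly random encoding of $S(\theta)$. Then its worst-case cost over all $(\ba,\bb)$ is $\Omega(|\mathcal L|)$ bits.
\end{lemma}
\begin{proof}
Let $\theta^\alpha$ be $\theta$ with bit $\alpha$ flipped. This flip changes each affected key by $\pm(1,\alpha_1,\dots,\alpha_\ell)$. Two indices that affect the same key agree above level $\ell$, so their changes are distinct when $K\ge3$. Hence the blocks $S(\theta^\alpha)\setminus S(\theta)$ are pairwise disjoint. Also $\ans(\theta^\alpha)\ne\ans(\theta)$.

On a random encoding of $S(\theta)\cup S(\theta^\alpha)$, one of these two answers is output with probability at most $1/2$. Assign the hypercube edge $\{\theta,\theta^\alpha\}$ to the corresponding endpoint. Some $\theta$ receives a set $\mathcal L'$ of at least $|\mathcal L|/2$ directions.

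Given $X,Y\in\{0,1\}^{\mathcal L'}$, the players set $(a_v,b_v)=(1,1)$ on $S(\theta)$, $(X_\alpha,Y_\alpha)$ on block $\alpha\in\mathcal L'$, and $(0,0)$ elsewhere. Independently for each item, they add $(z,-z)$ for a shared uniform $z\in\Z_4$, and then apply $(a,b)\mapsto(-a,1-b)$ with probability $1/2$. This produces a uniform encoding of the same set.

The output equals $\ans(\theta)$ with probability at least $0.6$ if $X$ and $Y$ are disjoint, and at most $1/2$ if they intersect in exactly one place. A constant number of repetitions distinguishes these cases. Doing so requires $\Omega(|\mathcal L'|)$ bits \cite{razborov}.
\end{proof}

\subsection{A Function Whose Stationary Points Reveal the Answer}
Fix a smooth even function $\psi$ with $\psi=1$ on $[0,\frac12]$, $\psi'<0$ on $(\frac12,1)$ and $\psi=0$ on $[1,\infty)$. Write $\omega^{x}=e^{2\pi\mathrm ix/K}$, with powers and products of vectors taken coordinatewise. Distinct points $\omega^{\bka}$ are at least $4/K$ apart. Put $r=1/(10K)$, and for $\sigma\in\{r,6r\}$ define the \emph{lookup}
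\[
V_\ell^\sigma(\bj;\bu)=\psi\big(\|\bu-\omega^{\key_\ell(\bj)}\|/\sigma\big)^2 .
\]
The decoder $\dec(o)=\sum_{\kappa=0}^{K-1}\kappa\,\psi(K|o-\omega^\kappa|/2)$ equals $\kappa$ within distance $1/K$ of $\omega^\kappa$.

Let $\langle t\rangle=\dist(t,\Z)$. Fix smooth $1$-periodic functions $\chi,\zeta:\R\to[0,1]$, and smooth nondecreasing functions $\rd,\up$ that commute with integer translations, such that
\begin{align*}
\chi(t)&=1\ \text{ if }\langle t\rangle\le0.1, & \chi(t)&=0\ \text{ if }\langle t\rangle\ge0.2,\\
\zeta(t)&=0\ \text{ if }\langle t\rangle\le0.25, & \zeta(t)&=1\ \text{ if }\langle t\rangle\ge0.35,\\
\rd(t)&=\text{the nearest integer if }\langle t\rangle\le0.4, & \up(t)&=\lceil t\rceil\ \text{ if }\langle t\rangle\ge0.05 .
\end{align*}

The \emph{main variables} of level $\ell\ge1$ are a clock $t_\ell\in[0,K-1]$, a running key $\bu_\ell\in\mathbb C^{\ell+1}$ and an output $\bo_\ell\in\mathbb C^{\ell+1}$. Level $0$ has only an output $\bo_0\in\mathbb C$. All real and imaginary parts range over $[-2,2]$. Put
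\[
\bc_\ell=(\up(t_{\ell+1}),\dots,\up(t_H)),\qquad A_\ell=\psi\Big(\sum_{k>\ell}\chi(t_k)\Big).
\]
For $\ell\ge1$, abbreviate $(t,\bu,\bo,\bo',\bc)=(t_\ell,\bu_\ell,\bo_\ell,\bo_{\ell-1},\bc_\ell)$ and define
\begin{align}
\boldsymbol\Delta&=\big(\dec(\bo'),\ \up(t)\dec(o'_0)\big),\qquad \bu^+=\omega^{(\up(t)-\rd(t))\boldsymbol\Delta}\,\bu,\nonumber\\
W&=(1-\zeta(t))\,V^r_\ell(\rd(t),\bc;\bu)+\zeta(t)\,V^{6r}_{\ell-1}(K-1,\up(t),\bc;\bo')\,V^r_\ell(\up(t),\bc;\bu^+),\label{W}\\
f_\ell&=A_\ell\big[t-2(t+1)W+K^{-2}\|\bu-\mathbf 1\|^2+K^{-4}\|\bo-\bu\|^2\big].\nonumber
\end{align}
At the bottom level, let $f_0=A_0\big[\,|\bo_0-1-(\omega-1)V_0^r(0,\bc_0;\omega)|^2\,\big]$. Wherever the first argument of a lookup is not an address, that lookup is multiplied by a factor that vanishes nearby. Thus each $f_\ell$ is well defined and smooth.

Informally, a clock is pushed forward when its running key is correct and backward otherwise. The level below supplies the next increment in \eqref{rec}. Set
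\[
F=\sum_{\ell=0}^H\delta_\ell f_\ell,\qquad\delta_\ell=(C_0K)^\ell\delta_0 ,
\]
where $\delta_0>0$ is chosen later. For $k<\ell$, the clock $t_\ell$ affects $f_k$ only through $A_k$, because $\bc_k$ is locally constant on the support of $A_k$. The square brackets are bounded by $4K$ in magnitude. We can therefore fix an absolute constant $C_0\ge1$ such that
\begin{equation}\label{below}
\Big|\partial_{t_\ell}\sum_{k<\ell}\delta_kf_k\Big|\le\delta_\ell/100 .
\end{equation}

Call a point \emph{critical} if, for every $\ell$ and every real coordinate $x$ of level $\ell$, there is $\nu_x$ in the normal cone of the interval of $x$ with $|\delta_\ell^{-1}\partial_xF+\nu_x|\le K^{-6}$.

\begin{lemma}\label{crit}
Every critical point satisfies $\|\bo_H-\omega^{\ans(\theta)}\|\le2r$.
\end{lemma}
\begin{proof}
We prove the following by induction on $\ell$: if $\langle t_k\rangle\ge0.2$ for all $k>\ell$, then $\|\bo_\ell-\bo^*\|\le2r$, where $\bo^*=\omega^{\key_\ell(K-1,\bc_\ell)}$. The case $\ell=H$ is the lemma. Under the hypothesis, $A_\ell=1$.

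\textit{The output:} The variable $\bo=\bo_\ell$ occurs only in $f_\ell$ and, if $\ell<H$, in $f_{\ell+1}$. The decoder is locally constant on the support of $V^{6r}_\ell$, and this lookup has a nonpositive coefficient in $f_{\ell+1}$. Hence $\nabla_\bo f_{\ell+1}$ is a nonnegative multiple of $\bo-\bo^*$. Normal vectors also have a nonnegative inner product with $\bo-\bo^*$. Criticality therefore gives
\[
\langle\nabla_\bo f_\ell,\bo-\bo^*\rangle\le O(K^{-6})\|\bo-\bo^*\|.
\]
For $\ell=0$ we have $f_0=|\bo-\bo^*|^2$, and the claim follows. For $\ell\ge1$ we obtain $\|\bo-\bo^*\|\le\|\bu-\bo^*\|+O(K^{-2})$. It remains to prove $\|\bu-\bo^*\|\le r$.

\textit{The running key:} Freeze all variables except $(t,\bu)$. Near the given point,
\begin{equation}\label{well}
W=\psi(\|\bu-\bu^*(t)\|/r)^2,
\end{equation}
where $\bu^*(t)$ has unimodular coordinates, has speed $O(K)$, and equals $\omega^{\key_\ell(j,\bc)}$ when $t$ is within $0.4$ of an integer $j$. If $\langle t\rangle<0.2$, this holds because $\zeta$ vanishes nearby. Otherwise the induction hypothesis applies to $\bo'$. With $j=\lceil t\rceil$, it shows that $V_{\ell-1}^{6r}=1$ and that $\boldsymbol\Delta$ is an integer vector congruent to the increment in \eqref{rec}, with entries at most $K^2$. Take
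\[
\bu^*(t)=\omega^{\key_\ell(j,\bc)-(j-\rd(t))\boldsymbol\Delta}.
\]
The last lookup in \eqref{W} then equals the right side of \eqref{well}, and so does the first lookup wherever $\zeta<1$.

\textit{The clock:} By \eqref{below} and \eqref{well}, criticality in $\bu$ and $t$ gives
\begin{align}
-2(t+1)\nabla_\bu W+2K^{-2}(\bu-\mathbf 1)+\boldsymbol\nu_\bu&=O(K^{-4}),\label{ueq}\\
\big|1-2W+2(t+1)\langle\nabla_\bu W,\dot\bu^*\rangle+\nu_t\big|&\le1/50 .\label{teq}
\end{align}
If $\nabla_\bu W\neq\mathbf 0$, then $\bu$ is interior and $\boldsymbol\nu_\bu=\mathbf 0$. So in all cases $(t+1)\|\nabla_\bu W\|=O(K^{-2})$. This excludes $W\in[0.4,0.6]$, where $\|\nabla_\bu W\|$ is of order $1/r$. It also reduces \eqref{teq} to $|1-2W+\nu_t|\le0.1$.

If $W<0.4$, then $\nu_t<0$, so $t=0$ and $\bu^*=\mathbf 1$. Taking the inner product of \eqref{ueq} with $\bu-\mathbf 1$ gives $\|\bu-\mathbf 1\|=O(K^{-2})$. Then $W=1$, a contradiction. Hence $W>0.6$ and $\nu_t>0$. It follows that $t=K-1$ and $\|\bu-\bo^*\|<r$.
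\end{proof}

\subsection{Splitting the Function Between Two Players}
Neither player can evaluate a lookup alone, so we express each lookup through two private tables. Their layout is what produces the exponent $6/5$. For a real tuple $\bj$ of level $\ell$ and $\bu\in\mathbb C^{\ell+1}$, define the \emph{page} $s$ and \emph{position} $\bz$ by
\begin{equation}\label{page}
s=\sum_{\ell\le k\le2h}K^{k-\ell}j_k,\qquad \bz=\big((j_k)_{k\ge\max\{\ell,2h+1\}},\ \bu\big).
\end{equation}
An item $v=(\ell,\bj,\bka)$ has the page $s_v$ and position $\bz_v$ obtained with $\bu=\omega^{\bka}$. Alice's table is
\[
T_\ba(s,\bz)=\sum_{v\text{ of level }\ell}\mathrm i^{a_v}\,\psi(4(s-s_v))\,\psi(\|\bz-\bz_v\|/\sigma),
\]
and Bob's table $T_\bb$ is analogous. The summands have disjoint supports. If $(\ba,\bb)$ encodes $S(\theta)$, then at every address
\begin{equation}\label{gadget}
V^\sigma_\ell=\tfrac12\big(|T_\ba|^2-\operatorname{Re}(T_\ba T_\bb)-\operatorname{Im}(T_\ba T_\bb)\big).
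\end{equation}

For each level, introduce its own real auxiliary variables $p\in[-2K,2K]$, called \emph{registers}. Each has a target $\phi_p$ with values in $[-K,K]$, and a complex quantity uses two registers.
\begin{itemize}
\item The first-layer targets are those of the following quantities that occur in $f_\ell$: the numbers $\up(t_k)$ and $\rd(t_\ell)$, the sum $\sum_{k>\ell}\chi(t_k)$, the sum $K^{-2}\|\bu-\mathbf 1\|^2+K^{-4}\|\bo-\bu\|^2$, and the coordinates of $\bu^+$. These are functions of the main variables.
\item The second-layer targets are $T_\ba$ and $T_\bb$ for each lookup in $f_\ell$, with $\up(t_k)$, $\rd(t_\ell)$ and $\bu^+$ replaced by their registers.
\end{itemize}
When all registers equal their targets, \eqref{gadget} expresses $f_\ell$ as a public smooth function $\out_\ell$ of at most $15$ real variables.

Next we assign lengths. Put
\[
R_\ell=K^{\min\{\ell-2h,\,0\}} .
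\]
A main variable or register $x$ of level $\ell$ has scale $R(x)=R_\ell$, except that a register for $\up(t_k)$ has scale $R_k$. We identify $x$ with the regression coefficient $\bar\beta+K^{-2}R(x)x$, where $\bar\beta$ is the midpoint of $J$. The variables then range over a box $\Omega\subset J^{P_0}$, where $P_0$ is at most an absolute constant times $h^2$. Define
\begin{equation}
\tilde f_\ell=\out_\ell+\frac{K^{c_1}}2\sum_{p\text{ of level }\ell}\Big(\frac{R(p)}{R_\ell}\Big)^2(p-\phi_p)^2,\qquad\tilde F=\sum_\ell\delta_\ell\tilde f_\ell=F_\ba+F_\bb .
\end{equation}
Here $F_\bb$ collects the squares whose targets are Bob's tables, and $F_\ba$ is the rest. Each player knows their own part. The next lemma shows that the registers create no spurious stationary points.

\begin{lemma}\label{split}
There is an absolute constant $c_1$ with the following property. Suppose that $(\ba,\bb)$ encodes $S(\theta)$, and that $\bbeta\in\Omega$ satisfies
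\[
\dist\big(\mathbf 0,\nabla_{\bbeta}\tilde F+N_\Omega(\bbeta)\big)\le K^{-c_1}\delta_0/R_0 .
\]
Then the main variables of $\bbeta$ form a critical point.
\end{lemma}
\begin{proof}
Fix $\ell$, and use the coordinates $\tilde x=xR(x)/R_\ell$ and targets $\tilde\phi_p=\phi_pR(p)/R_\ell$. In these coordinates, $\out_\ell$ and all $\tilde\phi_p$ have first and second derivatives bounded by $K^{O(1)}$. To see this, note that a target $\up(t_k)$ becomes $\varrho\up(\tilde t_k/\varrho)$ with $\varrho=R_k/R_\ell\ge1$. By \eqref{page}, a page is an affine function of the rescaled registers with coefficients at most $K$. For all other dependencies, rescaling enlarges a derivative by at most a factor $K$ per order.

Put $\xi_p=K^{c_1}(\tilde p-\tilde\phi_p)$. Registers of level $\ell$ occur only in $\tilde f_\ell$, and $R_\ell/R_0\le\delta_\ell/\delta_0$. The hypothesis therefore gives
\begin{equation}\label{adj}
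\Big|\xi_p+\nu_p+\partial_{\tilde p}\out_\ell-\sum_{p'}\xi_{p'}\partial_{\tilde p}\tilde\phi_{p'}\Big|\le K^{-c_1},
\end{equation}
where $\nu_p$ is a normal component. Only second-layer registers $p'$ contribute to the sum, and the sum vanishes if $p$ is itself in the second layer. Since targets lie inside the register intervals, $\nu_p\xi_p\ge0$.

Applying \eqref{adj} to the second layer and then to the first gives $|\xi_p|\le K^{O(1)}$, with an exponent independent of $c_1$. For large $c_1$, every register is thus interior and $\nu_p=0$. Moreover, each rescaled register is within $K^{O(1)-c_1}$ of its exact value as a function of the main variables.

At the exact values, setting the expression in \eqref{adj} to zero gives the equations for the multipliers in the chain rule for $f_\ell$. Solving these two layers of equations shows that the $\xi_p$ are within $K^{O(1)-c_1}$ of those multipliers. Hence, for every main variable $x$,
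\[
\big|\partial_{\tilde x}\tilde f_\ell-\partial_{\tilde x}f_\ell\big|=\Big|\partial_{\tilde x}\out_\ell-\sum_p\xi_p\partial_{\tilde x}\tilde\phi_p-\partial_{\tilde x}f_\ell\Big|\le K^{O(1)-c_1}.
\]
A main variable of level $k$ occurs only in terms with $\ell\le k+1$, and for these $\delta_\ell R_k/R_\ell\le C_0K\delta_k$. So $|\partial_x\tilde F-\partial_xF|\le K^{O(1)-c_1}\delta_k$. By hypothesis, the residual of $\tilde F$ in $x$ is at most $K^{-c_1}\delta_k$. A sufficiently large absolute $c_1$ makes their sum at most $K^{-6}\delta_k$.
\end{proof}

\subsection{Representation by Ridge Functions}
A regression loss is an average of functions of linear forms. Accordingly, let $\rn f$ be the infimum of the masses of positive measures $\mathfrak m$ such that, on the domain of $f$,
\[
f(\bv)=\int\vartheta(\be^\top\bv)\,d\mathfrak m(\vartheta,\be),\qquad \|\be\|\le1,\qquad|\vartheta|,|\vartheta'|,|\vartheta''|\le1 .
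\]
The profiles $\vartheta\in C^2(\R)$ may be complex, and can be taken real if $f$ is real. This quantity is subadditive. Composition with an affine map of norm $a\ge1$ multiplies it by at most $a^2$. If $f(\bv)=\int\hat f(\bxi)e^{\mathrm i\bxi^\top\bv}d\bxi$, then
\begin{equation}\label{barron}
\rn f\le\int(1+\|\bxi\|)^2|\hat f(\bxi)|\,d\bxi .
\end{equation}
Applied to a table, \eqref{barron} would charge for all its items. The following lemma lets us pay for only one page.

\begin{lemma}\label{strip}
Let $f(s,\bz)=\int f_{\bxi}(s)e^{\mathrm i\bxi^\top\bz}d\bxi$, where each $f_{\bxi}$ is smooth and supported in an interval of length $Y\ge2$. For $Z\ge1$, on the set $\|\bz\|\le Z$,
\[
\rn f\le CZ\log Y\cdot I(f),\qquad I(f)=\int(1+\|\bxi\|)^4\|f_{\bxi}\|_{C^4}\,d\bxi .
\]
\end{lemma}
\begin{proof}
It suffices to treat one $\bxi\ne\mathbf 0$ and then integrate. On $\R^3$, define
\[
U(s,z',z'')=f_{\bxi}(s)\,e^{\mathrm i\|\bxi\|z'}\,\psi(z'/(2Z))\,\psi(z'').
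\]
Then $f_{\bxi}(s)e^{\mathrm i\bxi^\top\bz}=U(s,\bxi^\top\bz/\|\bxi\|,0)$ for $\|\bz\|\le Z$. Radon inversion in $\R^3$ \cite{helgason} states that
\[
U(\bv)=\int_{S^2}\vartheta_\be(\be^\top\bv)\,d\be,\qquad\vartheta_\be(b)=-\frac1{8\pi^2}\int_{\be^\top\bv=b}(\be^\top\nabla)^2U .
\]
The support of $U$ lies in a box with sides $Y$, $4Z$ and $2$. A plane with normal $\be$ meets this box in area at most $CZ\min\{Y,1/|e_1|\}$. Therefore
\[
\|\vartheta_\be\|_{C^2}\le CZ\min\{Y,1/|e_1|\}\,(1+\|\bxi\|)^4\|f_{\bxi}\|_{C^4}.
\]
The integral of the minimum over $S^2$ is $O(\log Y)$.
\end{proof}

We now bound the cost of representing each player's function.

\begin{lemma}\label{norm}
Let $\ba$ be uniformly random, and regard $F_\ba$ as a function of $\bbeta\in\Omega$. Then $\mathbb E\rn{F_\ba}\le K^{9h/2+O(1)}\delta_0$. The same holds for $F_\bb$.
\end{lemma}
\begin{proof}
We bound the terms of $\tilde f_\ell$, absorbing $K^{c_1}$ into $K^{O(1)}$.

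\textit{Public terms:} Consider $\out_\ell$ and the first-layer squares $(p-\phi_p)^2$. After expansion, each is a sum of $O(1)$ smooth functions of at most $15$ real variables. Here we use that a coordinate of $\bu^+$ depends on only five real variables. On a box of side $O(K)$, the derivatives of these functions up to order $18$ are bounded by $K^{O(1)}$. After a smooth cutoff, \eqref{barron} bounds their norms by $K^{O(1)}$.

All variables involved have scale at least $R_\ell/K$, so the norms in $\bbeta$ are at most $K^{O(1)}R_\ell^{-2}$. The square for $\up(t_k)$ carries the extra weight $(R_k/R_\ell)^2$. Both of its variables have scale $R_k$, so it obeys the same bound.

\textit{Table terms:} For a complex register $q$ with target $T$, write
\[
|q-T|^2=|q|^2-2\operatorname{Re}(\bar qT)+|T|^2 .
\]
The first term is public. The table has level $\ell$ or $\ell-1$, and hence at least $1/R_\ell$ pages. Every page contains the same $N\le K^{H+2}R_\ell$ positions.

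Let $d$ be the real dimension of $\bz$, and let $\hat\psi_d$ be the Fourier transform of $\psi(\|\cdot\|)$ on $\R^d$. The transform of $T$ in $\bz$ is
\[
\sigma^d\hat\psi_d(\sigma\bxi)\sum_j\psi(4(s-j))\,\Sigma_j(\bxi),\qquad \Sigma_j(\bxi)=\sum_{v:\,s_v=j}\mathrm i^{a_v}e^{-\mathrm i\bxi^\top\bz_v}.
\]
Each $\Sigma_j$ is a sum of $N$ independent centered terms of modulus one. Hoeffding's inequality gives $\mathbb E\max_j|\Sigma_j(\bxi)|=O(\sqrt{N\log K})$ for every $\bxi$. Different pages have disjoint supports in $s$, so $\mathbb E\,I(T)=O(\sigma^{-4}\sqrt{N\log K})$. Multiplying by a cutoff of $\bar q$, and appending $q$ to $\bz$, costs a factor $K^{O(1)}$.

Next, $|T|^2=b(\bz)\sum_j\psi(4(s-j))^2$, where $b$ is a sum of $N$ disjoint translates of one bump. The Sobolev $H^{d+4}$ norm of $b(\sigma\,\cdot)$ is $O(\sqrt N)$. The Cauchy--Schwarz inequality and Plancherel's theorem give $I(|T|^2)=O(\sigma^{-4}\sqrt N)$.

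Apply Lemma~\ref{strip} with $Z=O(K)$ and $Y=K^{H+2}$. The affine map $\bbeta\mapsto(s,\bz,q)$ has norm at most $K^{O(1)}/R_\ell$, because $K^{k-\ell}/R_k=1/R_\ell$ for $\ell\le k\le2h$. Together with the public terms, and using $K^HR_\ell\ge1$, level $\ell$ contributes at most
\[
K^{O(1)}\,\delta_\ell R_\ell^{-2}(K^HR_\ell)^{1/2}\le K^{3h/2+O(1)}\,\delta_0\,K^\ell R_\ell^{-3/2}.
\]
Finally, $K^\ell R_\ell^{-3/2}$ equals $K^{3h-\ell/2}$ for $\ell\le2h$ and $K^\ell$ for $\ell\ge2h$. Both are at most $K^{3h}$.
\end{proof}

\subsection{Realization by Quantile Regression Data}
The last step uses the concavity of the penalty to make both players' functions convex. In the next lemma, the constants do not depend on $K$ or $\eps$.

\begin{lemma}\label{data}
There are constants $B_0$ and $C$ such that the following holds for $P\ge P_0$, $L\ge2$, small $\eps$ and $n\ge C\eps^{-2}\log(1/\eps)$. Suppose that $\rn{F_\ba},\rn{F_\bb}<\rho/2$. Without communicating, Bob can produce the data of client $2$, and Alice the data of all other clients, with $n$ samples in total and entries bounded by $B_0$. For these data, the first $P_0$ coefficients of every $\eps$-stationary point lie within $C\eps$ of some $\bbeta'\in\Omega$ with
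\[
\dist\big(\mathbf 0,\nabla\tilde F(\bbeta')+N_\Omega(\bbeta')\big)\le C\eps .
\]
\end{lemma}
\begin{proof}
Set all predictors beyond the first $P_0$ to zero. Their coefficients then separate from the rest of the objective and can be ignored. Put $\bv=\bbeta-\bar\beta\mathbf 1$, so that $\|\bv\|\le1$ on $\Omega$.

\textit{Convexification:} Take a representation of $F_\ba$ with mass at most $\rho/2$. Then
\[
F_\ba+\tfrac\rho4\|\bv\|^2=\int\big[\vartheta(\be^\top\bv)+\tfrac12(\be^\top\bv)^2\big]d\mathfrak m+\tfrac12\bv^\top\mathbf M\bv,\qquad\mathbf M=\tfrac\rho2\mathbf I-\int\be\be^\top d\mathfrak m\succeq\mathbf 0 .
\]
After diagonalizing $\mathbf M$, this is a mixture, of bounded mass, of convex profiles with bounded first and second derivatives. Any such profile $\phi$ satisfies
\[
\phi(x)=\tfrac12\int_{-1}^1\phi''(b)|x-b|\,db+\tfrac12\big(\phi'(1)+\phi'(-1)\big)x+\text{const}\qquad(|x|\le1),
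\]
and $\pm x=|1\pm x|-1$ on this interval. Bob treats $F_\bb$ in the same way.

On $\Omega$, the penalty is $-\frac\rho2\|\bv\|^2$ plus an affine function, which Alice also subtracts from her part. The players thus obtain distributions of bounded pairs $(\bx,y)$ whose losses $Q_l(\bbeta)=\mathbb E|y-\bx^\top\bbeta|$ satisfy
\[
Q_1+Q_2+\pen=\tilde F+\text{const}\quad\text{on }\Omega .
\]

\textit{Sampling:} Let $m=\lfloor\underline\tau n/(16(P_0+1))\rfloor$. The losses of one pair at $\bbeta$ and $\bbeta'$ differ by $O(\|\bbeta-\bbeta'\|)$. Apply Hoeffding's inequality to all pairs of points in a net of $\Omega$ whose mesh is a small multiple of $\eps^2$. It follows that each player can choose $m$ pairs whose mean loss $\hat Q_l$ obeys
\begin{equation}\label{emp}
|(\hat Q_l-Q_l)(\bbeta)-(\hat Q_l-Q_l)(\bbeta')|\le\eps\|\bbeta-\bbeta'\|+\eps^2\qquad(\bbeta,\bbeta'\in\Omega).
\end{equation}

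\textit{The box and the intercept:} Write $\Omega=\prod_j[\beta_j^-,\beta_j^+]$ and let $Q_0=C'\sum_j(|\beta_j-\beta_j^-|+|\beta_j-\beta_j^+|)$. Alice adds $m$ copies of the pair representing each of these $2P_0$ terms. The players replace every pair by the two samples $\pm\frac nm(\bx,y)$, which are bounded. This uses at most $\underline\tau n/4$ samples. All remaining samples are $(\mathbf 0,0)$ and are shared among Alice's clients.

If $w_0\ne0$, the zero samples force the $w_0$-component of every sub-gradient of $\Phi$ to have magnitude at least $\frac78\underline\tau-\frac14\underline\tau$. A point with a sub-gradient of norm at most $\eps$ therefore has $w_0=0$. Since $\varphi(u)+\varphi(-u)=|u|$, the restriction of $\Phi$ to $w_0=0$ is
\[
U=\hat Q_1+\hat Q_2+Q_0+\pen ,
\]
and $U$ also has a sub-gradient of norm at most $\eps$ at this point.

The function $Q_0$ is constant on $\Omega$ and has slope $\pm2C'$ in each violated coordinate. Choosing $C'\ge1$ larger than the Lipschitz constant of the other terms forces the point into $\Omega$. By \eqref{emp}, Lemma~\ref{stab} applies to $U$ and $\tilde F$ with $e=2\eps$, which completes the proof.
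\end{proof}

Combining the preceding lemmas gives the lower bound.

\begin{theorem}[Lower Bound]\label{lower}
Fix $\tau\in(0,1)$, an MCP or SCAD penalty, and $\eta\in(0,1)$. There are $P_0=O(\eta^{-2})$, $B_0$ and $C$ such that, for all $P\ge P_0$, $B\ge B_0$, $L\ge2$ and sufficiently small $\eps$,
\[
\mathsf C(\eps)\ge\eps^{-6/5+\eta}.
\]
The bound holds even for datasets of any prescribed size $n\ge C\eps^{-2}\log(1/\eps)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{norm}, there is an absolute constant $c_2$ such that $\delta_0=K^{-9h/2-c_2}$ makes both expected norms at most $1/K$. Put $c_3=c_1+c_2+4$ and $K=\lfloor\eps^{-1/(5h/2+c_3)}\rfloor$.

Let $(\ba,\bb)$ be a uniformly random encoding of $S(\theta)$. Each string on its own is uniform. By Markov's inequality, both norms are below $\rho/2$ with probability $1-O(1/K)$. The players build the data of Lemma~\ref{data}, and a player whose norm is too large uses zero samples instead. They then simulate the regression protocol, with Alice also acting as the server. On every $(\ba,\bb)$ the data are admissible, so the simulation costs no more than that protocol.

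With probability at least $2/3-O(1/K)\ge0.6$, both norms are small and the output is $\eps$-stationary. Lemma~\ref{data} then provides a nearby point with residual
\[
C\eps\le K^{-5h/2-c_1-c_2}=K^{-c_1}\delta_0/R_0 .
\]
By Lemmas~\ref{split} and~\ref{crit}, the value of $\bo_H$ read from the output is within $2r+CK^2\eps\le3r$ of $\omega^{\ans(\theta)}$. Distinct points $\omega^{\bka}$ are at least $40r$ apart, so Alice recovers $\ans(\theta)$. Lemma~\ref{disj} now shows that the cost is at least
\[
\Omega\big((K-1)^{3h}\big)=\Omega\big(\eps^{-3h/(5h/2+c_3)}\big).
\]
Choosing $h=\lceil c_3/\eta\rceil$ makes the exponent at least $6/5-\eta/2$ and gives $P_0=O(\eta^{-2})$.
\end{proof}

\begin{remark}
Apply Theorem~\ref{upper} with $\eps$ of order $n^{-1/2}$, and Theorem~\ref{lower} with $\eps$ of order $\sqrt{\log n/n}$. For fixed $L\ge2$ and sufficiently large fixed $P$ and $B$, an $n^{-1/2}$-stationary point costs between $n^{3/5-\eta}$ and $O(n^{3/5}\log^2n)$ bits.
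\end{remark}

\begin{remark}
The polynomial cost comes from the combination of the loss and the penalty. With the $l_1$ penalty, one run of the ellipsoid method on $\Psi$ uses $O(\log^2(1/\eps))$ bits for fixed $L$, $P$ and $B$. With squared loss and MCP or SCAD, the clients only need to send their second moments. A condition such as $B\ge B_0$ is also necessary: if $B\le\lambda$, then $\bbeta=\mathbf 0$ with an optimal intercept is stationary.
\end{remark}

\section{Conclusion}\label{sec6}
This paper determined the communication exponent of federated quantile regression with MCP and SCAD penalties. Two data summaries, combined with proximal steps, reach an $\eps$-stationary point with about $\eps^{-6/5}$ bits, and no protocol achieves a smaller exponent in all dimensions. Guarantees that are uniformly faster must therefore use assumptions on the data beyond boundedness. For a given dimension $P$, the exponent is determined up to $O(P^{-1/2})$. Its exact value in small dimensions remains open, as do the optimal dependence on $L$ and $P$ and the question of whether $6/5$ is attainable with computation polynomial in $P$.

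\begin{thebibliography}{99}
\bibitem{koenker} R. Koenker and G. Bassett, ``Regression quantiles,'' \emph{Econometrica}, vol.~46, 1978.
\bibitem{zhang} C.-H. Zhang, ``Nearly unbiased variable selection under minimax concave penalty,'' \emph{Ann. Statist.}, vol.~38, 2010.
\bibitem{fan} J. Fan and R. Li, ``Variable selection via nonconcave penalized likelihood and its oracle properties,'' \emph{J. Amer. Statist. Assoc.}, vol.~96, 2001.
\bibitem{fspg} R. Mirzaeifard, D. Ghaderyan, and S. Werner, ``Federated smoothing proximal gradient for quantile regression with non-convex penalties,'' arXiv:2408.05640, 2024.
\bibitem{davis} D. Davis and D. Drusvyatskiy, ``Stochastic model-based minimization of weakly convex functions,'' \emph{SIAM J. Optim.}, vol.~29, 2019.
\bibitem{bohm} A. B\"ohm and S. J. Wright, ``Variable smoothing for weakly convex composite functions,'' \emph{J. Optim. Theory Appl.}, vol.~188, 2021.
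\bibitem{liang} R. Liang and X. Wu, ``Distributed stochastic smoothing ADMM for penalized quantile regression,'' arXiv:2608.09220, 2026.
\bibitem{chenliu} X. Chen, W. Liu, and Y. Zhang, ``Quantile regression under memory constraint,'' \emph{Ann. Statist.}, vol.~47, 2019.
\bibitem{tan} K. M. Tan, H. Battey, and W.-X. Zhou, ``Communication-constrained distributed quantile regression with optimal statistical guarantees,'' \emph{J. Mach. Learn. Res.}, vol.~23, 2022.
\bibitem{chang} J. Chang, Y. Jiang, L. Yang, and W.-X. Zhou, ``Communication-efficient distributed quantile regression via signed voting,'' arXiv:2611.40929, 2026.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol.~184, 2020.
\bibitem{zhou} H. Zhou, C. Liu, and T. Suzuki, ``Gradient descent is optimal for nonconvex optimization when $d\ge7$,'' arXiv:2612.39689, 2026.
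\bibitem{ou} W. Ou, ``Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization,'' arXiv:2612.42959, 2027.
\bibitem{alistarh} D. Alistarh and J. H. Korhonen, ``Towards tight communication lower bounds for distributed optimisation,'' arXiv:2010.08222, 2020.
\bibitem{bdn} Y. Babichenko, S. Dobzinski, and N. Nisan, ``The communication complexity of local search,'' in \emph{Proc. STOC}, 2019.
\bibitem{br} Y. Babichenko and A. Rubinstein, ``Communication complexity of Nash equilibrium in potential games,'' in \emph{Proc. FOCS}, 2020.
\bibitem{lww} Y. Li, R. Wang, and D. P. Woodruff, ``Tight bounds for the subspace sketch problem with applications,'' \emph{SIAM J. Comput.}, vol.~50, 2021.
\bibitem{vavasis} S. A. Vavasis, ``Black-box complexity of local minimization,'' \emph{SIAM J. Optim.}, vol.~3, 1993.
\bibitem{dane} O. Shamir, N. Srebro, and T. Zhang, ``Communication-efficient distributed optimization using an approximate Newton-type method,'' in \emph{Proc. ICML}, 2014.
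\bibitem{jordan} M. I. Jordan, J. D. Lee, and Y. Yang, ``Communication-efficient distributed statistical inference,'' \emph{J. Amer. Statist. Assoc.}, vol.~114, 2019.
\bibitem{bubeck} S. Bubeck and D. Mikulincer, ``How to trap a gradient flow,'' in \emph{Proc. COLT}, 2020.
\bibitem{huynh} T. Huynh and J. Nordstr\"om, ``On the virtue of succinct proofs,'' in \emph{Proc. STOC}, 2012.
\bibitem{goos} M. G\"o\"os and T. Pitassi, ``Communication lower bounds via critical block sensitivity,'' \emph{SIAM J. Comput.}, vol.~47, 2018.
\bibitem{barron} A. R. Barron, ``Universal approximation bounds for superpositions of a sigmoidal function,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{ongie} G. Ongie, R. Willett, D. Soudry, and N. Srebro, ``A function space view of bounded norm infinite width ReLU nets: The multivariate case,'' in \emph{Proc. ICLR}, 2020.
\bibitem{chen} X. Chen, ``Smoothing methods for nonsmooth, nonconvex minimization,'' \emph{Math. Program.}, vol.~134, 2012.
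\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{talagrand} M. Talagrand, ``Embedding subspaces of $L_1$ into $\ell_1^N$,'' \emph{Proc. Amer. Math. Soc.}, vol.~108, 1990.
\bibitem{cohen} M. B. Cohen and R. Peng, ``$\ell_p$ row sampling by Lewis weights,'' in \emph{Proc. STOC}, 2015.
\bibitem{razborov} A. A. Razborov, ``On the distributional complexity of disjointness,'' \emph{Theoret. Comput. Sci.}, vol.~106, 1992.
\bibitem{helgason} S. Helgason, \emph{The Radon Transform}, 2nd ed. Birkh\"auser, 1999.
\end{thebibliography}
\end{document}
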